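\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Lm{L_{\max}}
\def\ba{\mathbf{a}}
\def\be{\mathbf{e}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\vc}{vec}

\begin{document}
\title{Stochastic Variance-Reduced ADMM with Last-Iterate Snapshots: A Square-Root Stepsize Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SVRG-ADMM combines the alternating direction method of multipliers with stochastic variance reduced gradients. Its convex theory takes each snapshot at the average of a stage, whereas its implementation takes the last iterate. We determine what this substitution costs. With $L$-smooth convex losses, stage length $m$ and mini-batch size $b$, the largest safe stepsize drops from order $1/L$ to order $b/(L\sqrt m)$, for all $b$ up to $\sqrt m$ apart from logarithmic factors. Below this threshold, the algorithm converges at rate $O(1/T)$ on every convex problem. It converges linearly, for any stage length, if the loss is strongly convex and the constraint matrix has full row rank. A constant factor above the threshold, there is a strongly convex problem on which its mean squared error at least doubles per stage, although the averaged algorithm with the same parameters converges with factor $1/2$. For the usual choice $m=2n/b$ on $n$ samples, a stepsize of order $1/L$ becomes safe at a mini-batch size of about $n^{1/3}$.
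\end{abstract}

\section{Introduction}

Many learning problems add a structured regularizer to an average of $n$ losses. The alternating direction method of multipliers (ADMM) \cite{boyd} treats the two parts separately, and its stochastic versions \cite{ouyang} read only a mini-batch in each iteration. To keep a constant stepsize without storing past gradients, Zheng and Kwok \cite{zk} equipped ADMM with the stochastic variance reduced gradient (SVRG) \cite{svrg}. The resulting SVRG-ADMM runs in stages of $m$ iterations. Each stage computes one full gradient, at a point called the snapshot.

The convex convergence theorems in \cite{zk} use the average of the previous stage as the snapshot. The experiments there use the last iterate instead, and carry the dual variable over unchanged. This is faster, and avoids a pseudoinverse of the constraint matrix. However, the only guarantee in \cite{zk} that covers it is the one for nonconvex losses, which needs a stepsize proportional to $1/m$.

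One may expect the substitution to be nearly harmless. For stochastic gradient descent and its proximal version, the last iterate is worse than the average by at most a logarithmic factor \cite{shamir,vaidyan}. Those arguments compare objective values along the trajectory. ADMM is different, because its primal and dual variables can rotate around the solution. Moreover, a bad snapshot sets the noise level of the whole next stage, and so can produce a worse snapshot.

In this paper, we show that the substitution costs a factor of $\sqrt m$ in the stepsize, and no more. Let $\Lm$ be the largest smoothness constant of the losses, and let $\beta=\frac{n-b}{b(n-1)}\approx1/b$ be the variance factor of a mini-batch of size $b$. With averaging, the gradient noise restricts the stepsize to order $1/(\Lm\beta)$. With last iterates, we prove convergence for stepsizes up to order
\[
\frac{1}{\Lm\,\beta\sqrt m}.
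\]
This improves the previous restriction by a factor of order $\sqrt{m/\beta}$. We then construct a smooth, strongly convex, finite-dimensional problem on which a constant multiple of this stepsize leads to exponential divergence in mean square. The problem satisfies all hypotheses of the linear convergence theorem in \cite{zk}.

\noindent{\bf Notation}: $\|\cdot\|$ is the Euclidean norm of a vector and the spectral norm of a linear map, and $\|x\|_G^2=x^TGx$. When a variable is arranged as a matrix, it keeps its Euclidean (Frobenius) norm. The extreme eigenvalues of a symmetric matrix are $\sigma_{\min}$ and $\sigma_{\max}$.

\section{Related Work}

We consider the problem
\begin{equation}\label{eq:problem}
\min_{x,y}\ f(x)+g(y)\ :\ Ax+By=c,\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\quad n\ge2.
\end{equation}
Given a snapshot $\tilde x$, SVRG-ADMM replaces $f$ in the $x$-update of ADMM by a linear function with slope
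\begin{equation}\label{eq:v}
v_t=\frac1b\sum_{i\in\mathcal I_t}\bigl(\nabla f_i(x_{t-1})-\nabla f_i(\tilde x)\bigr)+\nabla f(\tilde x),
\end{equation}
and adds a proximal term $\frac1{2\eta}\|x-x_{t-1}\|_G^2$ with $G\succeq I$. The mini-batches $\mathcal I_t$ are independent, uniformly random subsets of size $b$. With penalty parameter $\rho$, the two standard choices of $G$ are
\begin{equation}\label{eq:G}
G=I\qquad\text{and}\qquad G=(1+\eta\rho\|A\|^2)I-\eta\rho A^TA\quad\text{(linearization)}.
\end{equation}

For a primal-dual solution $(x_*,y_*,u_*)$, progress is measured by the Lagrangian gap
\[
R(x,y)=f(x)+g(y)-f(x_*)-g(y_*)+\rho u_*^T(Ax+By-c)\ \ge0 .
\]
Suppose that $f$ is $L_f$-smooth and $\lambda_f$-strongly convex, and that $A$ has full row rank. Algorithm~1 of \cite{zk} restarts each stage from the averages $(\tilde x_s,\tilde y_s)$ and recomputes the dual variable from $\nabla f(\tilde x_s)$. Let $\eta<\min\{1/L_f,1/(4\Lm\beta)\}$ and
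\begin{equation}\label{eq:kappa}
\kappa=\frac{1}{(1-4\Lm\eta\beta)m}\left(\frac{\|G+\eta\rho A^TA\|}{\lambda_f\eta}+4\Lm\eta\beta(m+1)+\frac{L_f}{\rho\,\sigma_{\min}(AA^T)}\right).
\end{equation}
If $\kappa<1$, then $\E R(\tilde x_s,\tilde y_s)\le\kappa^sR(\tilde x_0,\tilde y_0)$ \cite[Theorem~1]{zk}. For general convex problems, averaged snapshots give an $O(1/s)$ rate under a similar stepsize condition \cite[Theorem~2]{zk}. Momentum was added in \cite{liu}.

Published guarantees for last-iterate snapshots with a fixed stage length are more restrictive. The nonconvex analysis in \cite{zk} requires $8\Lm^2m^2\beta\eta^2\le1$. The one in \cite{huang} obtains a stepsize of order $1/\Lm$ with $m=n^{1/3}$ and $b=n^{2/3}$, which is the same scaling. Without the linear constraint, Poon et al.\ \cite{poon} use $\eta=O(1/(\Lm m))$. The stepsizes of Tan et al.\ \cite{tan}, and of Balamurugan and Bach \cite{bb} for saddle-point problems, shrink with the strong convexity parameter. Other methods avoid the question by refreshing the snapshot at random times \cite{kovalev}, or by using a weighted average \cite{sebbouh}.

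Our proofs use several known ideas. The state variable below comes from the Douglas--Rachford form of ADMM \cite{eb}, and the potential has the form used in \cite{kovalev,sebbouh}. The key estimate adapts the monotonicity of successive differences in batch ADMM \cite{heyuan} to a Markov chain, through a coupling with shared samples as in \cite{ddb}. Rotations by small angles are the standard slow examples for batch splitting methods \cite{davisyin}. Our counterexample adds a convex loss that synchronizes such rotations with the snapshots.

\section{SVRG-ADMM with Last-Iterate Snapshots}

The following assumptions are in force throughout.

\begin{assumption}
Every $f_i$ is convex and has an $\Lm$-Lipschitz gradient. The gradient of $f$ is $L_f$-Lipschitz, where $L_f\le\Lm$.
\end{assumption}

\begin{assumption}
$g$ is closed, proper and convex, and the $y$-subproblems have solutions. There is a point $(x_*,y_*,u_*)$ with $\nabla f(x_*)+\rho A^Tu_*=0$, $-\rho B^Tu_*\in\partial g(y_*)$ and $Ax_*+By_*=c$.
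\end{assumption}

Algorithm~\ref{alg} states the procedure. As no variable is reset, iterations are numbered consecutively across stages.

\begin{algorithm}[ht]
\caption{SVRG-ADMM with last-iterate snapshots \cite{zk}.}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $m,b,\eta,\rho$, $G\succeq I$, $x_0=\tilde x_0$ and $u_0$.
\FOR{$s=1,2,\dots$}
\STATE set $\tilde x=\tilde x_{s-1}$ and compute $\nabla f(\tilde x)$;
\FOR{$t=(s-1)m+1,\dots,sm$}
\STATE $y_t\in\arg\min_y\ g(y)+\frac\rho2\|Ax_{t-1}+By-c+u_{t-1}\|^2$;
\STATE $x_t=\arg\min_x\ v_t^Tx+\frac\rho2\|Ax+By_t-c+u_{t-1}\|^2+\frac1{2\eta}\|x-x_{t-1}\|_G^2$, with $v_t$ in (\ref{eq:v});
\STATE $u_t=u_{t-1}+Ax_t+By_t-c$;
\ENDFOR
\STATE $\tilde x_s=x_{sm}$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

We follow the state $w_t=(x_t,z_t)$, where $z_t=u_t+By_{t+1}-c$, in the norm $\|w\|_\star^2=\|x\|_G^2+\eta\rho\|z\|^2$. The solution corresponds to $w_*=(x_*,z_*)$ with $z_*=u_*-Ax_*$. Define
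\[
V(x,x')=\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(x')\|^2,\qquad
\Gamma(x,x')=(\nabla f(x)-\nabla f(x'))^T(x-x').
\]
A snapshot contributes $V(\tilde x,x_*)$ to the gradient variance, up to a factor of order $\beta$. The next Proposition bounds this quantity by what the previous stage has dissipated. For an averaged snapshot, convexity gives a bound of this type with $1/m$ in place of $1/\sqrt m$.

\begin{prop}\label{prop:key}
If $\eta(L_f+2\beta\Lm)\le\frac12$, then for every $s\ge1$,
\[
\E V(\tilde x_s,x_*)\le\frac{5\Lm}{\eta\sqrt m}\sum_{t=(s-1)m+1}^{sm}\E\Bigl[\tfrac12\|w_t-w_{t-1}\|_\star^2+\eta\Gamma(x_{t-1},x_*)\Bigr].
\]
\end{prop}

This leads to the stepsize condition
\begin{equation}\label{eq:step}
0<\eta\le\min\left\{\frac1{3L_f},\ \frac1{40\Lm\beta\sqrt m}\right\}
\end{equation}
and the potential
\[
\Phi_s=\E\|w_{sm}-w_*\|_\star^2+4\eta^2\beta m\,\E V(\tilde x_s,x_*).
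\]
All proofs are in the appendices.

\subsection{Strongly Convex Problems}

Under (\ref{eq:step}), linear convergence needs neither a dual reset nor a minimum stage length.

\begin{theorem}\label{thm:strong}
Let $f$ be $\lambda_f$-strongly convex, let $A$ have full row rank, and let (\ref{eq:step}) hold. Put
\[
K=\frac{2\|G\|+4\eta\rho\|A\|^2}{\eta\lambda_f}+\frac{24\|G\|}{\eta\rho\,\sigma_{\min}(AA^T)},\qquad s_0=\left\lceil\frac{2K}m\right\rceil+6 .
\]
Then $\E\|\tilde x_s-x_*\|^2\le\Phi_s\le2^{-\lfloor s/s_0\rfloor}\Phi_0$.
\end{theorem}

For example, $G=I$ and $\rho=\lambda_f/\sigma_{\min}(AA^T)$ give $K=26/(\eta\lambda_f)+4h_A^2$. Here, $h_A=\sqrt{\sigma_{\max}(AA^T)/\sigma_{\min}(AA^T)}$ is the condition number of $A$.

\subsection{General Convex Problems}

The next result places no condition on $A$ or $\rho$. In particular, it covers the tall matrices of the graph-guided fused lasso.

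\begin{theorem}\label{thm:general}
Let (\ref{eq:step}) hold, and put $\bar x=\frac1T\sum_{t=1}^Tx_t$ and $\bar y=\frac1T\sum_{t=1}^Ty_{t+1}$. Then
\[
\E R(\bar x,\bar y)\le\frac{2\Phi_0}{\eta T},\qquad
\E\|A\bar x+B\bar y-c\|\le\frac2T\sqrt{\frac{\Phi_0}{\eta\rho}} .
\]
Moreover, $\E\|w_t-w_*\|_\star^2\le\Phi_0$ for all $t$.
\end{theorem}

\subsection{Divergence Above the Threshold}

Our main result is that the factor $\sqrt m$ in (\ref{eq:step}) is necessary.

\begin{theorem}\label{thm:lower}
For every $p\in(0,\frac12]$, there are constants $C$ and $m_0$ with the following property. Let $m\ge m_0$, let $n$ be even, and suppose that $b\le n/2$ and $\beta\sqrt m\ge\log^3m$. Take any $\eta,\rho>0$ and either rule in (\ref{eq:G}). Then there is a problem (\ref{eq:problem}) of dimension $O(m^{3/2}\log m)$ such that:
\begin{enumerate}
\item $B=-I$, $c=0$, $A$ is diagonal with $h_A\le3$, $g$ is a positive definite quadratic, all $f_i$ are strongly convex, and
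\[
\Lm\le\frac{C}{\eta\beta\sqrt m}.
\]
\item The averaged algorithm converges linearly: the conditions of \cite[Theorem~1]{zk} hold, with $\kappa\le\frac12$ in (\ref{eq:kappa}).
\item Algorithm~\ref{alg} diverges: there is a starting point with $\tilde x_0\ne x_*$ such that, for every $S\ge1$,
\[
\mathrm{Prob}\bigl(\|\tilde x_s-x_*\|\ge2^s\|\tilde x_0-x_*\|\text{ for all }s\le S\bigr)\ge(1-p)^S .
\]
In particular, $\E\|\tilde x_S-x_*\|^2\ge2^S\|\tilde x_0-x_*\|^2$.
\end{enumerate}
\end{theorem}

Thus, every stepsize $\eta\ge C/(L\beta\sqrt m)$ fails on some problem with $L$-smooth convex losses, whatever the value of $\rho$. This already happens with $n=2$ and $b=1$.

The construction has to overcome one main difficulty. The component gradients must be large when a snapshot is taken, so that they create noise. They must be small during most of the stage, or else they would damp the iterates. However, a loss function does not know the iteration counter.

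We let the noise provide the clock. The pair $(x,u)$ contains oscillators with about $\sqrt m$ different frequencies, all of period $m$. Gradient noise drives them into a random pattern, which changes on the time scale $\sqrt m$ and recurs after one stage. The snapshot gradients copy the current pattern into the direction of the next stage's noise. A convex loss compares this copy with the running pattern, and is active only when they agree. This happens in the last $O(\sqrt m)$ iterations of the stage, just in time for the next snapshot.

\begin{remark}
The divergence is in mean square, which is the sense in which Theorems~\ref{thm:strong} and~\ref{thm:general} give stability. We do not claim almost sure divergence. The constants $C$ and $m_0$ are large and have not been optimized. The example has $\eta\lambda_fm\approx3$, so it does not rule out larger stepsizes when a stage is much longer than $1/(\eta\lambda_f)$.
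\end{remark}

\subsection{Critical Mini-Batch Size}

The experiments in \cite{zk} use $m=2n/b$, for which $\beta\sqrt m$ is of order $\sqrt{n/b^3}$.

\begin{corollary}\label{cor}
Let $m=\lceil2n/b\rceil$, let $G$ be as in (\ref{eq:G}), and consider problems with $L$-smooth convex losses.
\begin{enumerate}
\item If $b\ge n^{1/3}$, then $\eta=1/(70L)$ satisfies (\ref{eq:step}).
\item Fix any $\eta_0>0$. If $n$ is even and large enough, and $b\le n^{1/3}/\log^3n$, then Algorithm~\ref{alg} with $\eta=\eta_0/L$ diverges in mean square on some such problem.
\end{enumerate}
\end{corollary}

The four convex graph-guided fused lasso experiments in \cite{zk} use $b=100$ with $n\le290{,}506$, and $b=500$ with $n\le2{,}400{,}000$. All of them satisfy $b\ge n^{1/3}$. The good behavior reported there is therefore consistent with Theorem~\ref{thm:lower}.

\subsection{Comparison with Existing Stepsize Conditions}

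Table~\ref{tab} lists the restrictions that gradient noise places on $\eta$. With $m=2n/b$, the earlier last-iterate condition for ADMM allows a stepsize of order $1/\Lm$ only when $b$ is at least of order $n^{2/3}$. Corollary~\ref{cor} lowers the exponent to $1/3$ for convex losses, and shows that it cannot be lowered further.

\begin{table}[ht]
\caption{Order of the admissible stepsize, in addition to $\eta=O(1/L_f)$.}\label{tab}
\centering
\begin{tabular}{llll}\hline
 & snapshot & stepsize & setting\\\hline
\cite[Theorem~2]{zk} & average & $1/(\Lm\beta)$ & convex\\
\cite[Theorem~3]{zk} & last iterate & $1/(\Lm m\sqrt\beta)$ & nonconvex, full row rank, large $\rho$\\
\cite{poon} & last iterate & $1/(\Lm m)$ & convex, no linear constraint, $b=1$\\
Theorems~\ref{thm:general} and~\ref{thm:lower} & last iterate & $1/(\Lm\beta\sqrt m)$, tight & convex\\\hline
\end{tabular}
\end{table}

\section{Conclusion}

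Taking the snapshots of SVRG-ADMM at the last iterate tightens the noise restriction on the stepsize by a factor of order $\sqrt m$. Below the resulting threshold, the algorithm has $O(1/T)$ and linear rates without any restart. Above it, the algorithm can diverge on a problem that the averaged version solves at a linear rate. Our example uses losses that are not quadratic, and we do not know the threshold for least squares with a general convex regularizer.

\appendices

\section{Proofs of the Convergence Results}

The optimality conditions of Algorithm~\ref{alg} read
\begin{align}
u_t&=z_{t-1}+Ax_t, & G(x_t-x_{t-1})&=-\eta(v_t+\rho A^Tu_t),\label{eq:opt1}\\
z_t-z_{t-1}&=Ax_t+By_{t+1}-c, & -\rho B^T(z_t+Ax_t)&\in\partial g(y_{t+1}).\label{eq:opt2}
\end{align}
The vector $By_{t+1}$ is unique even if $y_{t+1}$ is not. Hence $w_t$ is a function of $(w_{t-1},v_t)$, and this function maps $(w_*,\nabla f(x_*))$ to $w_*$.

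We use two standard facts. First, cocoercivity gives
\begin{equation}\label{eq:coco}
V(x,x')\le\Lm\Gamma(x,x'),\qquad\|\nabla f(x)-\nabla f(x')\|^2\le L_f\Gamma(x,x').
\end{equation}
Second, a mini-batch average of vectors $a_1,\dots,a_n$ has variance at most $\frac\beta n\sum_i\|a_i\|^2$.

\begin{lemma}\label{lem:step}
Take one step from each of two states, with arbitrary slopes, and let $\Delta$ denote the difference between corresponding quantities. Then $Y=-\rho\langle\Delta z_t+A\Delta x_t,B\Delta y_{t+1}\rangle$ is nonnegative, and
\[
\|\Delta w_t\|_\star^2+\tfrac12\|\Delta w_t-\Delta w_{t-1}\|_\star^2+2\eta Y
\le\|\Delta w_{t-1}\|_\star^2-2\eta\langle\Delta v_t,\Delta x_{t-1}\rangle+2\eta^2\|\Delta v_t\|^2 .
\]
\end{lemma}

\begin{proof}
Monotonicity of $\partial g$ and (\ref{eq:opt2}) give $Y\ge0$. Substituting $B\Delta y_{t+1}=\Delta z_t-\Delta z_{t-1}-A\Delta x_t$ gives
\[
-Y/\rho=\langle\Delta z_t,\Delta z_t-\Delta z_{t-1}\rangle-\langle A\Delta x_t,\Delta u_t\rangle .
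\]
Together with (\ref{eq:opt1}), this yields $\langle\Delta w_t-\Delta w_{t-1},\Delta w_t\rangle_\star=-\eta\langle\Delta v_t,\Delta x_t\rangle-\eta Y$. Equivalently,
\[
\|\Delta w_t\|_\star^2+\|\Delta w_t-\Delta w_{t-1}\|_\star^2+2\eta Y=\|\Delta w_{t-1}\|_\star^2-2\eta\langle\Delta v_t,\Delta x_t\rangle .
\]
Finally, $-2\eta\langle\Delta v_t,\Delta x_t-\Delta x_{t-1}\rangle\le2\eta^2\|\Delta v_t\|^2+\frac12\|\Delta x_t-\Delta x_{t-1}\|_G^2$, since $G\succeq I$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}

By conditioning on the start of the stage, we may take $s=1$. With the snapshot fixed, $(w_t)$ is a time-homogeneous Markov chain. Let $D$ be the sum in the statement. Choose $k\in\{0,\dots,m-1\}$ such that its term with $t=k+1$ is at most $D/m$.

Draw new mini-batches, independent of the run. Apply them, with the same snapshot, to both $w_k$ and $w_{k+1}$. Call the states after $j$ steps $w'_j$ and $w''_j$. For $0\le j<m-k$, they have the laws of $w_{k+j}$ and $w_{k+j+1}$, respectively.

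The snapshot terms cancel in $\Delta v$. By (\ref{eq:coco}), the conditional mean of $2\eta^2\|\Delta v\|^2$ is at most $2\eta^2(L_f+\beta\Lm)\Gamma(x'_j,x''_j)\le\eta\Gamma(x'_j,x''_j)$. The conditional mean of $\langle\Delta v,x'_j-x''_j\rangle$ is $\Gamma(x'_j,x''_j)$. Summing Lemma~\ref{lem:step} therefore gives
\begin{equation}\label{eq:couple}
\eta\sum_{j\ge0}\E\Gamma(x'_j,x''_j)\le\E\|w_{k+1}-w_k\|_\star^2 .
\end{equation}

Put $r_t=(\E V(x_t,x_*))^{1/2}$, which depends only on the law of $x_t$. The triangle inequality in $L^2$ gives $(r_{k+j+1}-r_{k+j})^2\le\E V(x'_j,x''_j)$. By (\ref{eq:coco}), (\ref{eq:couple}) and the choice of $k$,
\[
r_k^2+\sum_{t=k}^{m-1}(r_{t+1}-r_t)^2\le\frac{2\Lm D}{\eta m},\qquad
\sum_{t=0}^{m-1}r_t^2\le\frac{\Lm D}\eta .
\]
The Cauchy--Schwarz inequality now gives
\[
r_m^2=r_k^2+\sum_{t=k}^{m-1}\bigl[(r_{t+1}-r_t)^2+2r_t(r_{t+1}-r_t)\bigr]
\le\frac{\Lm D}\eta\left(\frac2m+2\sqrt{\frac2m}\right)\le\frac{5\Lm D}{\eta\sqrt m}.
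\]
This is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

Condition (\ref{eq:step}) implies $\eta(L_f+2\beta\Lm)\le\frac13+\frac1{20}\le\frac12$. Write $\Gamma_t=\Gamma(x_t,x_*)$, $E_t=\E\|w_t-w_*\|_\star^2$ and $N_s=4\eta^2\beta m\,\E V(\tilde x_s,x_*)$. For $t$ in stage $s$, (\ref{eq:coco}) and $V(x,\tilde x)\le2V(x,x_*)+2V(\tilde x,x_*)$ give
\begin{equation}\label{eq:var}
2\eta^2\E\|v_t-\nabla f(x_*)\|^2\le\eta\,\E\Gamma_{t-1}+N_{s-1}/m .
\end{equation}
Apply Lemma~\ref{lem:step} to the run and to the fixed point, and write $Y_t$ for the corresponding $Y$. Then
\begin{equation}\label{eq:energy}
E_t+q_t\le E_{t-1}+N_{s-1}/m,\qquad q_t:=\E\bigl[\tfrac12\|w_t-w_{t-1}\|_\star^2+\eta\Gamma_{t-1}+2\eta Y_t\bigr].
\end{equation}

Let $D_s$ be the sum of $q_t$ over stage $s$. Summing (\ref{eq:energy}) gives $E_{sm}+D_s\le\Phi_{s-1}$. Proposition~\ref{prop:key} and (\ref{eq:step}) give $N_s\le20\eta\Lm\beta\sqrt m\,D_s\le D_s/2$. Hence $\Phi_s+D_s/2\le\Phi_{s-1}$, and so
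\begin{equation}\label{eq:sums}
\sum_{t\ge1}q_t\le2\Phi_0,\qquad N_0\le\Phi_0,\qquad\sum_{s\ge1}N_s\le\Phi_0,\qquad E_t\le\Phi_0 .
\end{equation}

Convexity of $f$ and $g$, with the subgradient in (\ref{eq:opt2}), gives $R(x_t,y_{t+1})\le\Gamma_t+Y_t$. Thus $\sum_{t\ge1}\E R(x_t,y_{t+1})\le2\Phi_0/\eta$, and Jensen's inequality gives the first bound. The second follows from $A\bar x+B\bar y-c=(z_T-z_0)/T$ and $\eta\rho\,\E\|z_t-z_*\|^2\le\Phi_0$. \qed

\subsection{Proof of Theorem~\ref{thm:strong}}

Strong convexity and (\ref{eq:sums}) give $\sum_{t\ge0}\E\|x_t-x_*\|^2\le2\Phi_0/(\eta\lambda_f)$. By (\ref{eq:opt1}),
\[
\eta^2\rho^2\sigma_{\min}(AA^T)\|u_t-u_*\|^2\le2\|G\|\,\|x_t-x_{t-1}\|_G^2+2\eta^2\|v_t-\nabla f(x_*)\|^2 .
\]
By (\ref{eq:var}) and (\ref{eq:sums}), the expectations of the right side sum to at most $8\|G\|\Phi_0+4\Phi_0\le12\|G\|\Phi_0$. Since $z_t-z_*=(u_{t+1}-u_*)-A(x_{t+1}-x_*)$, we obtain $\sum_{t\ge0}E_t\le K\Phi_0$.

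By (\ref{eq:energy}), $E_{sm}\le E_t+N_{s-1}$ for every $t$ in stage $s$. Averaging over $t$ and summing over $s$ gives $\sum_{s\ge1}\Phi_s\le(K/m+3)\Phi_0$. As $\Phi_s$ is nonincreasing, $\Phi_{s_0}\le\Phi_0/2$. This holds for every starting point, so it can be applied conditionally after every $s_0$ stages. \qed

\section{Proof of the Divergence Result}

Auxiliary symbols in this appendix are independent of those in Appendix~A.

It suffices to treat $\eta=\rho=1$ and $G=I$. To see this, let $(f_i',g',A')$ be an instance for that case, with $A'$ diagonal and $\|A'\|^2=O(1/m)$. For linearization, set
\[
G=(1+\|A'\|^2)(I+A'^2)^{-1},\qquad A=A'G^{1/2},\qquad f_i(x)=f_i'(G^{1/2}x),\qquad g=g' .
\]
Then $\|A\|=\|A'\|$ and $G=(1+\|A\|^2)I-A^TA=I+O(1/m)$. The vectors $G^{1/2}x_t$ are the iterates of the original instance. For general $\eta$ and $\rho$, replace $(f_i,g,A)$ by $(f_i/\eta,\ g(\sqrt{\eta\rho}\,\cdot)/\eta,\ A/\sqrt{\eta\rho})$ and $u_0$ by $u_0/\sqrt{\eta\rho}$. This leaves $x_t$, $\eta\Lm$ and $\kappa$ unchanged.

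Constants are chosen in the order $c_0,K_0,\delta,\Lambda,m_0$. The first three are absolute, and $\delta$ is small. The growth factor $\Lambda\ge\max\{16,1/\delta\}$ is large depending on $p$. Constants in $O(\cdot)$ never depend on $\Lambda,m,b,n$ or the state. Those in $O(\delta)$ and $O(\delta^2)$ do not depend on $\delta$ either. A term $o(1)$ tends to zero as $m\to\infty$ with $\Lambda$ fixed, uniformly in everything else.

\subsection{Oscillators Driven by Noise}

Let $\mu=3/m$ and $M=\lfloor\sqrt m/(4\pi)\rfloor$. For $1\le j\le M$, put
\[
\omega_j=\frac{2\pi(M+j)}m\in\Bigl[\frac1{2\sqrt m},\frac1{\sqrt m}\Bigr],\qquad
J=\mathrm{diag}(\cos\omega_j\,e^{\ii\omega_j}),\qquad\Omega=(1-\mu)J=\mathrm{diag}(\lambda_j).
\]
The matrix $\Omega^m$ is real, and $e^{-4}I\preceq\Omega^m\preceq\frac12I$ for large $m$. With $c_0=e^{-16}$, we thus have $c_0\le|\lambda_j|^{2l}\le1$ for $0\le l\le2m$.

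Let $\be=(1,\dots,1)^T/\sqrt M$. Define
\[
\phi(t)=\frac{\nu^2}2\sum_{l=1}^t\|\Omega^l\be\|^2,\qquad\bar\phi=\phi(2m),
\]
where $\nu>0$ is chosen so that $\phi(m)=1$. Then $\nu$ is of order $m^{-1/2}$. The increments of $\phi$ decrease, and are at least $c_0/m$ up to time $2m$. Hence
\begin{equation}\label{eq:phi}
1+c_0\le\bar\phi\le2,\qquad\phi(m+t)-\phi(t)\le1,\qquad\phi(m+t)\le\bar\phi-c_0/2\ \text{ for }t\le m/2 .
\end{equation}

Give half of the samples the sign $+1$ and the others the sign $-1$. Write the average sign in $\mathcal I_t$ as $\sqrt\beta\,\zeta_t$. The $\zeta_t$ are independent, with mean $0$, variance $1$ and $|\zeta_t|\le\beta^{-1/2}\le m^{1/4}$. Hoeffding's bound for sampling without replacement \cite{hoeffding} gives $\E e^{r\zeta_t}\le e^{r^2/(2b\beta)}\le e^{r^2}$ for all real $r$, since $b\le n/2$. The response of the oscillators to one stage of noise is
\[
\xi_t=\nu\sum_{l=1}^{\min\{t,m\}}\zeta_l\,\Omega^{t-l+1}\be,\qquad\alpha_t=\re\xi_t\qquad(0\le t\le2m).
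\]

For $\ba\in\mathbb C^M$, write $a_t=\re(\Omega^t\ba)$. Call $\ba$ \emph{regular} if $\|\ba\|\le2$ and
\begin{align}
\bigl|\|a_t\|^2-\phi(m+t)+\phi(t)\bigr|\le\delta,\quad|\be^Ta_t|&\le\sqrt\beta\,\Lambda^{-7}&&\text{for }0\le t\le m,\label{eq:reg1}\\
|a_0^Ta_t|&\le\delta&&\text{for }m/2\le t\le m-\sqrt m/\delta^2.\label{eq:reg2}
\end{align}
Let $\mathcal T$ be the event that $\xi_m$ is regular and that, for all $t\le m$, both $|\|\alpha_t\|^2-\phi(t)|\le\delta$ and $|\be^T\alpha_t|\le\sqrt\beta\,\Lambda^{-7}$.

\begin{lemma}\label{lem:typical}
$\mathrm{Prob}(\mathcal T)\ge1-m^{-10}$ for large $m$.
\end{lemma}

\begin{proof}
Write $\xi_t=H_t\zeta$, where $\zeta=(\zeta_1,\dots,\zeta_m)^T$. A sum of consecutive positive powers of $re^{\ii\omega}$, with $0\le r\le1$ and $0<|\omega|\le\pi/2$, is $O(1/|\omega|)$. Applying this to $\lambda_j\bar\lambda_k$ for $j\ne k$, and to $\lambda_j^2$, gives
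\[
|(H_tH_t^*)_{jk}|=O\Bigl(\frac1{M(1+|j-k|)}\Bigr),\qquad|\E\xi_{t,j}^2|=O\Bigl(\frac1{M\sqrt m}\Bigr).
\]
In particular, $\|H_t\|_F^2=O(1)$, and summing along rows gives $\|H_t\|^2=O(\log m/M)$.

We first compute means. For $t\le m$, we have $\E\|\xi_t\|^2=2\phi(t)$ and $\E\|\xi_{m+t}\|^2=2(\phi(m+t)-\phi(t))$. The identity $\re a\,\re a'=\frac12\re(\bar aa'+aa')$ gives $\E\|\alpha_t\|^2=\frac12\E\|\xi_t\|^2+o(1)$ for $t\le2m$. Since $\xi_{m+t}=\Omega^t\xi_m$, it also gives
\[
\E\,\alpha_m^T\alpha_{m+t}=\frac12\sum_j|\lambda_j|^t\,\E|\xi_{m,j}|^2\cos(\omega_jt)+o(1).
\]
The coefficients of the cosines are positive, decreasing in $j$, and $O(1/M)$. For $m/2\le t<m$, the partial sums of the cosines have absolute value at most $1/\sin(\pi t/m)\le m/(2(m-t))$. By summation by parts, the sum is $O(\sqrt m/(m-t))$. In the range of (\ref{eq:reg2}), this is $O(\delta^2)\le\delta/4$.

The Hanson--Wright inequality \cite{rv} states that independent centered variables with bounded sub-Gaussian norms satisfy
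\[
\mathrm{Prob}\bigl(|\zeta^TH\zeta-\E\zeta^TH\zeta|>r\bigr)\le2\exp\bigl(-c_1\min\{r^2/\|H\|_F^2,\ r/\|H\|\}\bigr),
\]
where $c_1>0$ depends only on that bound. Each quadratic form in the definition of $\mathcal T$ has $\|H\|=O(\log m/M)$ and $\|H\|_F^2=O(\log m/M)$. So it is within $\delta/2$ of its mean, except with probability $2\exp(-c_2\sqrt m/\log m)$ for an absolute $c_2>0$.

Each linear form $\be^T\alpha_t$ is sub-Gaussian with variance proxy $O(\log m/M)$. Since $\beta\sqrt m\ge\log^3m$, it violates its bound with probability at most $2\exp(-c_3\Lambda^{-14}\log^2m)$ for an absolute $c_3>0$. A union bound over the $O(m)$ conditions finishes the proof.
\end{proof}

\subsection{A Convex Function that Detects Agreement}

Fix three smooth functions on $\R$:
\begin{itemize}
\item $\vartheta$, with $\vartheta(r)=0$ for $r\le\frac14$ and $\vartheta(r)=r^{-1/2}$ for $r\ge\frac12$;
\item $\psi$, with $\psi(r)=1$ for $r\le3$ and $\psi(r)=0$ for $r\ge4$;
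\item a convex $\varphi$, with $\varphi(r)=0$ for $r\le1$ and $\varphi'(r)=1$ for $r\ge2$.
\end{itemize}
For a triple $U=(X,Z,P)$ with $X,Z\in\R^{M\times M^2}$ and $P\in\R^{M^2}$, define
\begin{gather*}
\tau(X)=\vartheta\bigl(\|\vc(XX^T)\|^2\bigr)\vc(XX^T),\qquad\chi(X,Z)=\|X\vc(ZZ^T)\|^2,\\
\Psi_\pm(U)=K_0\Bigl(\sqrt{1+\|U\|^2}-\sqrt{1+\bar\phi}\Bigr)+\psi(\|U\|^2)\Bigl(\frac4{c_0}\chi(X,Z)\pm P^T\tau(X)\Bigr),\qquad F_\pm=\varphi\circ\Psi_\pm .
\end{gather*}
The map $\tau$ will copy a pattern, and $\chi$ will compare it with a running one.

The second term of $\Psi_\pm$ vanishes for $\|U\|\ge2$. It is built from fixed scalar functions and multilinear maps of norm at most one. Hence it and its first two derivatives are bounded independently of $M$. The function $\sqrt{1+\|U\|^2}$ is convex, and its Hessian is at least $5^{-3/2}I$ on $\|U\|\le2$. We can therefore fix an absolute $K_0$ such that $\Psi_\pm$ are convex, and $\Psi_\pm(U)\le0$ whenever $\|U\|^2\le\bar\phi-c_0/4$. This gives the following properties.
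\begin{itemize}
\item[(F1)] $F_\pm$ are convex and nonnegative, and vanish for $\|U\|^2\le\bar\phi-c_0/4$. Also, $\|\nabla F_\pm\|=O(1)$ and $\|\nabla^2F_\pm(U)\|=O(1/\|U\|)$.
\item[(F2)] $F_++F_-$ is even in each of $X$, $Z$ and $P$.
\item[(F3)] $F_+=F_-$ near every $U$ with $\|X\|\le\frac23$.
\item[(F4)] $F_+-F_-=2P^T\tau(X)$ near every $U$ with $\|U\|^2<3$ and $\Psi_\pm(U)>2$.
\end{itemize}
For the Hessian bound in (F1), note that $\varphi''(\Psi_\pm(U))\ne0$ only when $\|U\|=O(1)$. Property (F3) holds because $(2/3)^4<1/4$.

\subsection{The Problem Instance}

Let $Q=\lceil\log_2m\rceil+1$. The variable $x$ consists of $Q$ blocks $X^k\in\R^{M\times M^2}$, with the index $k$ read modulo $Q$. We write $[X]_k$ for the vector with $X$ in block $k$ and zeros elsewhere. The matrix $A$ multiplies row $j$ of every block by $\tan\omega_j$. The matrices $J$ and $\Omega$ act on rows in the same way, so that $J=(I-\ii A)^{-1}$. For $k\in\mathbb Z$, let
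\[
\Pi_kx=\Lambda^{-k}\bigl(X^k,\ \Lambda X^{k-1},\ \Lambda^5\beta^{-1/2}(X^{k+1})^T\be\bigr),
\]
and define
\begin{equation}\label{eq:ell}
\ell_\pm(x)=(1-\mu)\nu\Lambda^{-4}\sum_{k\in\mathbb Z}\Lambda^{2k}F_\pm(\Pi_kx).
\end{equation}
A sample with sign $\pm1$ has the loss $f_i(x)=\frac\mu2\|x\|^2+\ell_\pm(x)$. The regularizer is $g(y)=\frac{1-\mu}{2\mu}\|y\|^2$, and $B=-I$, $c=0$.

The $k$th term of (\ref{eq:ell}) vanishes at $0$ and involves only blocks $k-1,k,k+1$. By (F1), its gradient has norm
\begin{equation}\label{eq:term}
O\bigl(\Lambda^{k+1}/\sqrt{\beta m}\bigr).
\end{equation}
On a bounded set, all terms with large $k$ vanish. So the series and its gradient converge locally uniformly. The functions $\ell_\pm$ are convex, nonnegative and zero at $0$, and the solution is $x_*=y_*=u_*=0$.

We have $\Pi_{k+Q}=\Lambda^{-Q}\Pi_k$, and $F_\pm$ vanish on the unit ball. By (F1), the sum of $\|\nabla^2F_\pm(\Pi_kx)\|$ over a residue class of $k$ is bounded by a geometric series, and is $O(1)$. Moreover, $\sum_{k=1}^Q\|\Lambda^k\Pi_kd\|^2\le3\Lambda^{10}\beta^{-1}\|d\|^2$ for every direction $d$. This bounds the Hessians of all partial sums of (\ref{eq:ell}). Hence $\nabla\ell_\pm$ are Lipschitz with a constant
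\begin{equation}\label{eq:L0}
L_0=O\bigl(\Lambda^6/(\beta\sqrt m)\bigr)=o(1).
\end{equation}

We may thus take $\Lm=L_f=L_0+\mu$ and $\lambda_f=3/m$. Also, $\frac1{4m}I\preceq A^2\preceq\frac2mI$. This proves part~1 of Theorem~\ref{thm:lower}. Substituting into (\ref{eq:kappa}) gives $\kappa=\frac13+o(1)$, and the stepsize condition holds by (\ref{eq:L0}). This proves part~2.

Put $\ell=\frac12(\ell_++\ell_-)$ and $h=\frac12(\nabla\ell_+-\nabla\ell_-)$. Since $\ell_\pm\ge0$ are $L_0$-smooth,
\begin{equation}\label{eq:self}
\|\nabla\ell(x)\|^2+\|h(x)\|^2\le2L_0\ell(x).
\end{equation}
The updates are $y_t=\mu(Ax_{t-1}+u_{t-1})$, $x_t=x_{t-1}-v_t-Au_t$ and $u_t=u_{t-1}+Ax_t-y_t$. In terms of $W_t=x_t+\ii u_t$, the first stage is
\begin{equation}\label{eq:dyn}
W_t=J\Bigl[(1-\mu)W_{t-1}-\ii\mu Ax_{t-1}-\nabla\ell(x_{t-1})-\sqrt\beta\,\zeta_t\bigl(h(x_{t-1})-h(x_0)\bigr)\Bigr].
\end{equation}

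Define the map $\mathcal S$ on blocks by $(\mathcal SW)^k=\Lambda W^{k-1}$. Then $\Pi_k\mathcal S=\Pi_{k-1}$, so $\ell_\pm(\mathcal Sx)=\Lambda^2\ell_\pm(x)$ and $\nabla\ell_\pm(\mathcal Sx)=\mathcal S\nabla\ell_\pm(x)$. Thus $\mathcal S$ maps runs of the algorithm to runs with the same mini-batches.

\subsection{One Stage Multiplies the State by $\Lambda$}

Let $\pi_j=\min\{\Lambda^j,\Lambda^{17}/\beta\}$. Let $\mathcal W$ be the set of states $W$ for which there are regular $\ba,\ba'$ and unit vectors $\tau_0,\tau_{-1}\in\R^{M^2}$ with
\begin{gather}
\bigl\|W-[\ba\tau_0^T]_0-\Lambda^{-1}[\Omega^m\ba'\tau_{-1}^T]_{-1}\bigr\|\le\delta/\Lambda,\qquad
\|\tau_0-\vc(a_0'a_0'^T)\|\le2\delta,\label{eq:W1}\\
\mathcal E(W):=\sum_{j=0}^{Q-1}\pi_j\|W^{-j}\|^2\le\Lambda^5.\label{eq:W2}
\end{gather}
Condition (\ref{eq:W1}) says that block $0$ holds a new pattern $\ba$ and a copy $\tau_0$ of the pattern in block $-1$. Condition (\ref{eq:W2}) ensures that a block is nearly empty before it is reused.

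Regular vectors exist by Lemma~\ref{lem:typical}. Taking $\ba=\ba'$, $\tau_0=\vc(a_0a_0^T)/\|a_0\|^2$ and zero error in the first part of (\ref{eq:W1}) shows that $\mathcal W$ is nonempty. Every $W\in\mathcal W$ has $\frac12\le\|\re W\|\le2$.

\begin{lemma}\label{lem:stage}
If $W_0\in\mathcal W$ and $m$ is large, then $\mathcal S^{-1}W_m\in\mathcal W$ with probability $1-O(1/\Lambda)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the noise created by the snapshot.}
Let $U=(X,Z,P)=\Pi_0x_0$. By (\ref{eq:W1}),
\[
\|X-a_0\tau_0^T\|\le\delta/\Lambda,\qquad\|Z-a_m'\tau_{-1}^T\|\le\delta .
\]
Block $1$ is block $-(Q-1)$. For large $m$, we have $\Lambda^{17}/\beta\le m\le\Lambda^{Q-1}$, so $\pi_{Q-1}=\Lambda^{17}/\beta$. Then (\ref{eq:W2}) gives $\|P\|\le1/\Lambda\le\delta$. By (\ref{eq:reg1}), $\|U\|^2=\bar\phi+O(\delta)<3$. Since $a'_m=\Omega^ma'_0$ and $\Omega^m\succeq e^{-4}I$,
\[
\chi(X,Z)=(a_0'^Ta_m')^4+O(\delta)\ge c_0-O(\delta).
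\]
Hence $\Psi_\pm(U)\ge4-O(\delta)>2$. Also, $\tau_1:=\tau(X)$ is a unit vector, and
\begin{equation}\label{eq:token}
\|\tau_1-\vc(a_0a_0^T)\|\le\delta+O(1/\Lambda)\le2\delta .
\end{equation}
By (F4), the term $k=0$ of (\ref{eq:ell}) contributes to $h(x_0)$ the vector
\[
\hat h=(1-\mu)\nu\Lambda\beta^{-1/2}\,[\be\tau_1^T]_1,
\]
plus a vector of norm $O(\nu\Lambda^{-4})$ in block $0$.

For $k\ge1$, the first entry of $\Pi_kx_0$ has norm at most $2/\Lambda$. For $k=-1$, that entry is $Z$, and $\|Z\|\le\frac12\sqrt{1+\delta}+\delta\le\frac23$. By (F3), these terms contribute nothing to $h(x_0)$. The terms with $k\le-2$ are bounded by (\ref{eq:term}). Finally, for $0\le j<Q$, a term with $k\le0$ involves block $1-j$ only if $k\le2-j$. With $r=h(x_0)-\hat h$, we obtain
\begin{equation}\label{eq:stray}
\beta m\|r\|^2=O(\Lambda^{-2}),\qquad\beta m\|h^{1-j}(x_0)\|^2=O(\Lambda^{6-2j})\quad(0\le j<Q).
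\end{equation}

\emph{Step 2: a linear reference trajectory.}
Define
\[
\hat W_t=[\Omega^t\ba\,\tau_0^T]_0+\Lambda[\xi_t\tau_1^T]_1,\qquad\hat x_t=\re\hat W_t\qquad(0\le t\le m).
\]
It satisfies $\hat W_t=J[(1-\mu)\hat W_{t-1}+\sqrt\beta\,\zeta_t\hat h]$. We claim that
\begin{equation}\label{eq:cost}
\sum_{t=0}^{m-1}\E\,\ell(\hat x_t)=O(\Lambda^{-2}).
\end{equation}
Only four residue classes of $k$ can have $\Pi_k\hat x_t\ne0$. They are represented by
\begin{align*}
\Pi_{-1}\hat x_t&=\bigl(0,\ 0,\ \Lambda^6\beta^{-1/2}(\be^Ta_t)\tau_0\bigr),&
\Pi_0\hat x_t&=\bigl(a_t\tau_0^T,\ 0,\ \Lambda^6\beta^{-1/2}(\be^T\alpha_t)\tau_1\bigr),\\
\Pi_1\hat x_t&=\bigl(\alpha_t\tau_1^T,\ a_t\tau_0^T,\ 0\bigr),&
\Pi_2\hat x_t&=\bigl(0,\ \alpha_t\tau_1^T,\ 0\bigr).
\end{align*}

Suppose that $\mathcal T$ holds. For $k=-1,0,2$, the squared norm is at most $1+\delta+\Lambda^{-2}$. These terms vanish by (\ref{eq:phi}) and (F1). For $k=1$, the squared norm is at most $\phi(m+t)+2\delta$, and there are three ranges of $t$.
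\begin{itemize}
\item If $t\le m/2$, then $F_\pm=0$ by (\ref{eq:phi}) and (F1).
\item If $m/2\le t\le m-\sqrt m/\delta^2$, then (\ref{eq:reg2}) and (\ref{eq:token}) give $\chi=\|\alpha_t\|^2(\tau_1^T\vc(a_ta_t^T))^2=O(\delta^2)$. So $\Psi_\pm\le O(\delta)\le1$ and $F_\pm=0$.
\item For the remaining $O(\sqrt m)$ values of $t$, we have $F_\pm=O(1)$.
\end{itemize}
Thus $k=1$ contributes $O(\nu\Lambda^{-2}\sqrt m)=O(\Lambda^{-2})$ to $\sum_t\ell(\hat x_t)$.

Next, consider the indices $k+jQ$ with $-1\le k\le2$ and $j\ne0$. Their arguments have norm at most $2\Lambda^{-jQ}$, so the terms with $j\ge1$ vanish. For $j\le-1$, the bound $F_\pm(U)=O(\|U\|)$ shows that the term is $O(\nu\Lambda^{jQ})$. The sum of these terms over $j$ and $t$ is $O(m\nu\Lambda^{-Q})=o(1)$.

Outside $\mathcal T$, we use $\ell(\hat x_t)\le\frac{L_0}2\|\hat x_t\|^2=O(\Lambda^2m^{3/2})$. By Lemma~\ref{lem:typical}, this adds $o(1)$ to the expectation. This proves (\ref{eq:cost}).

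\emph{Step 3: the run stays near the reference.}
Let $d_t=W_t-\hat W_t$, so that $\|d_0\|\le2/\Lambda$. Omit the index $t-1$ on $d,x,\hat x$. By (\ref{eq:dyn}),
\[
J^{-1}d_t=\Bigl[(1-\mu)(x-\hat x)-\nabla\ell(x)-\sqrt\beta\,\zeta_t(h(x)-r)\Bigr]+\ii\Bigl[(1-\mu)\im d-\mu Ax\Bigr].
\]
By convexity of $\ell$ and (\ref{eq:self}), the conditional mean squared norm of the real part is at most
\[
(1-\mu)^2\|x-\hat x\|^2-2(1-\mu)\bigl(\ell(x)-\ell(\hat x)\bigr)+4L_0\ell(x)+2\beta\|r\|^2 .
\]
By convexity of the squared norm, the squared norm of the imaginary part is at most
\[
\|\im d\|^2+\mu\|Ax\|^2\le\|\im d\|^2+\mu\|x-\hat x\|^2+2\mu\|A\|^2\|\hat x\|^2 .
\]
We have $\|J\|\le1$, $(1-\mu)^2+\mu\le1$, and $2(1-\mu)-4L_0\ge1$ for large $m$. Also, $\mu\|A\|^2=O(m^{-2})$ and $\E\|\hat x_t\|^2\le4+2\Lambda^2$. Summing over $t$, and using (\ref{eq:stray}) and (\ref{eq:cost}), gives
\begin{equation}\label{eq:dev}
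\E\|d_m\|^2+\sum_{t=0}^{m-1}\E\,\ell(x_t)\le\|d_0\|^2+2\sum_{t=0}^{m-1}\E\,\ell(\hat x_t)+2\beta m\|r\|^2+o(1)=O(\Lambda^{-2}).
\end{equation}

\emph{Step 4: old blocks stay small.}
By (F2), $\ell$ is even in each block. So its partial gradient $\nabla_k\ell$ vanishes when $X^k=0$, and cocoercivity in that block gives $\|\nabla_k\ell(x)\|^2\le L_0\langle\nabla_k\ell(x),X^k\rangle$. As $L_0\le2(1-\mu)$, it follows that
\[
\|(1-\mu)X^k-\nabla_k\ell(x)\|^2\le(1-\mu)^2\|X^k\|^2 .
\]
In block $k$, the imaginary part of the bracket in (\ref{eq:dyn}) has squared norm at most $\|\im W^k\|^2+\mu\|X^k\|^2$. Adding the variance and summing over $t$ gives
\[
\E\|W_m^k\|^2\le\|W_0^k\|^2+2\beta\sum_{t=0}^{m-1}\E\|h^k(x_t)\|^2+2\beta m\|h^k(x_0)\|^2 .
\]
Insert this into $\mathcal E(\mathcal S^{-1}W_m)=\Lambda^{-2}\sum_j\pi_j\|W_m^{1-j}\|^2$, and bound the three parts separately.
\begin{itemize}
\item Since $\pi_j\le\Lambda\pi_{j-1}$ and $\pi_0\le\pi_{Q-1}$, the first part is at most $\mathcal E(W_0)/\Lambda\le\Lambda^4$.
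\item Since $\beta\pi_j\le\Lambda^{17}$, (\ref{eq:self}) and (\ref{eq:dev}) bound the second by $O(\Lambda^{17}L_0)=o(1)$.
\item By (\ref{eq:stray}), the third is $O(\Lambda^{-2}\sum_j\Lambda^{6-j})=O(\Lambda^4)$.
\end{itemize}
Hence $\E\,\mathcal E(\mathcal S^{-1}W_m)=O(\Lambda^4)$.

\emph{Step 5: conclusion.}
By Lemma~\ref{lem:typical} and Markov's inequality, the events $\mathcal T$, $\|d_m\|\le\delta$ and $\mathcal E(\mathcal S^{-1}W_m)\le\Lambda^5$ hold together with probability $1-O(1/\Lambda)$. Moreover,
\[
\mathcal S^{-1}\hat W_m=[\xi_m\tau_1^T]_0+\Lambda^{-1}[\Omega^m\ba\,\tau_0^T]_{-1},\qquad\|\mathcal S^{-1}d_m\|=\|d_m\|/\Lambda .
\]
On these events, and by (\ref{eq:token}), $\mathcal S^{-1}W_m$ satisfies (\ref{eq:W1}) and (\ref{eq:W2}) with $(\xi_m,\ba,\tau_1,\tau_0)$ in place of $(\ba,\ba',\tau_0,\tau_{-1})$.
\end{proof}

\subsection{Completion of the Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}

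Choose $\Lambda$ so that the failure probability in Lemma~\ref{lem:stage} is at most $p$, and then choose $m_0$. Start at any $W_0\in\mathcal W$. Each stage depends only on its initial state and on new mini-batches, and $\mathcal S$ maps runs to runs. By induction, with probability at least $(1-p)^S$, we have $W_{sm}\in\mathcal S^s\mathcal W$ for all $s\le S$.

On this event, $\|\tilde x_s\|\ge\Lambda^s/2\ge\frac14\Lambda^s\|\tilde x_0\|$. The change of variables for linearization costs less than a further factor of $2$, and $\Lambda^s/8\ge2^s$ for $s\ge1$. This gives the probability bound in part~3. The mean square bound follows from $4^S(1-p)^S\ge2^S$. Theorem~\ref{thm:lower} is proved. \qed

For part~1 of Corollary~\ref{cor}, $\beta\le1/b$ and $m\le3n/b$ give $40\beta\sqrt m\le40\sqrt3<70$. For part~2, $\beta\ge1/(2b)$ gives $\beta\sqrt m\ge\sqrt{n/(2b^3)}\ge(\log n)^{9/2}/\sqrt2$. For large $n$, this exceeds both $\log^3m$ and $C/\eta_0$, and $m\ge m_0$. Theorem~\ref{thm:lower} with $p=\frac12$ then provides a divergent instance with $\Lm\le L$. \qed

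\end{document}
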